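# On the Space Complexity of Dense Pattern Mining in Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stream of small graphs over $N$ nodes, a set of nodes is significant if its node affinity is at least $\theta$ and its edge density is at least $\gamma$. Aggarwal, Li, Yu and Jin gave a min-hash summary which tests one fixed set within relative error $\delta$. For graphs of at most $m$ nodes, their bounds cover all sets at once with $\tilde O(Nm^2/(\theta\gamma^2\delta^2))$ bits. We give a one-pass summary which covers all sets at once with $\tilde O(N\Delta/(\theta\gamma\delta^2))$ bits, where $\Delta\le m$ bounds the degree within a single graph. We prove that this is optimal up to logarithmic factors, even for offline summaries, provided that $\theta,\gamma,\delta$ are below a constant, $1/(\gamma\delta)$ is at most polynomial in $m$, $\Delta\ge2$ and $N\ge m/\theta$. Suppose also that degrees are unrestricted, $1/\theta$ is at most polynomial in $m$, $N\le 2^m$, and the stream length is a large enough polynomial in $N$. Then $\Theta(Nm\log m/(\theta\gamma\delta^2))$ bits are necessary and sufficient to classify, with probability $9/10$, all sets containing any given node.

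## 1. INTRODUCTION

Bibliographic databases, social networks and intrusion monitors all produce long sequences of small graphs over a very large set of nodes. A basic mining task is to find groups of nodes which tend to appear together, and which are densely linked when they do. The stream is too long to keep, so the groups must be recognized from a summary. This paper studies how large that summary has to be.

Aggarwal, Li, Yu and Jin [1] formalized the task with an affinity threshold $\theta$ and a density threshold $\gamma$. Their summary keeps $k$ min-hash samples for each of the $N$ nodes, and each sample carries the node's adjacency list in the sampled graph. Their Theorems 1 and 2 bound the probability of a relative error $\delta$ on one fixed pattern by
$$e^{-\Omega(k\theta\delta^2)}+e^{-\Omega(k\theta\gamma^2\delta^2)}.$$

A mining algorithm chooses its patterns after seeing the summary, so it needs many estimates to be accurate together. If each graph has at most $m$ nodes, a union bound multiplies $k$ by $\tilde O(m)$. (Throughout, $\tilde O$ hides logarithms of the parameters and of the stream length.) Each list can have about $m$ entries, so the storage becomes quadratic in $m$. Property 1 below shows that their scheme cannot avoid this.

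We remove the quadratic cost by sampling node occurrences and edges at different rates. Large patterns need many sampled graphs. However, the patterns of size $r$ have $\binom r2$ node pairs each, while the logarithm of their number grows only linearly in $r$. Hence a few edges from each sampled graph are enough.

| Method, accurate on all patterns at once | Bits |
|---|---|
| Theorems 1 and 2 of [1] with a union bound | $\tilde O(Nm^2/(\theta\gamma^2\delta^2))$ |
| The same, with a multiplicative Chernoff bound for density | $\tilde O(Nm^2/(\theta\gamma\delta^2))$ |
| Theorem 1 below, for degrees at most $\Delta\le m$ | $\tilde O(N\Delta/(\theta\gamma\delta^2))$ |

Up to logarithmic factors, our summary covers all patterns with a $\gamma$ fraction of the memory for which [1] guarantees one. Theorem 2 gives a lower bound under the restrictions stated in the abstract. Corollary 1 identifies a range in which the two bounds agree up to a constant factor. These results concern space. Updates and individual queries take polynomial time, but we do not address the time needed to list the significant patterns, which can be exponentially many.

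Section 2 sets up the model, and Section 3 constructs and analyzes the summary. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1 Related Work

The closest work is [1], which builds on the use of min-hashing for associations by Cohen et al. [5]. We know of no later improvement to its guarantee for this problem. Pagh, Stöckel and Woodruff [14] studied optimal summaries for set intersections, which involve no edge data.

Liberty, Mitzenmacher, Thaler and Ullman [11] showed that sampling whole rows is essentially optimal for itemset frequencies. Chierichetti et al. [4] recently gave a simpler proof for constant error, with further applications. In our problem, sampling whole graphs is far from optimal.

Edge sampling, with a union bound for each subset size, is used for the densest subgraph of a single graph in [7, 13]. Liu, Nguyen, Singer and Woodruff [12] save a logarithmic factor on dense graphs by choosing edge positions pseudorandomly and recording only which are present. They also show that the factor is needed on sparse graphs. Our encoding of edges uses the same principle. These papers do not condition on the co-occurrence of nodes across many graphs.

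Several other tools are borrowed. Coordinated sampling by levels is from [8], short fingerprints are from [2, 10], and the negative border argument is from [15]. In the lower bound, reconstruction from Hadamard queries goes back to [6], and the use of conjunctions to form products of queries to [9]. Auxiliary attributes which select among instances, and which gain a logarithmic factor, are used in [11].

## 2. MODELING PATTERNS AND SUMMARIES

The stream consists of at most $n$ simple undirected graphs $G_1,G_2,\dots$ on subsets of $[N]$. Each has at most $m$ nodes and maximum degree at most $\Delta$, where $2\le m\le N$ and $1\le\Delta\le m$. These bounds are known in advance, and $\Delta=m$ imposes no restriction. We take $\theta,\gamma\in(0,1]$ and $\delta,\eta\in(0,1/2]$. The base of $\log$ is 2.

For a node set $P$, let $I(P)$ count the graphs containing all of $P$, and let $U(P)$ count those containing some node of $P$. Write $d_u=I(\{u\})$. A *pattern* is a set of at least two nodes. Let $h(P,G)$ be the fraction of the pairs in $P$ which are edges of $G$, and let $W(P)$ be the sum of $h(P,G_i)$ over the graphs containing all of $P$.

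**Definition 1 ([1]).** *The node affinity of $P$ is $A(P)=I(P)/U(P)$, and its edge density is $D(P)=W(P)/I(P)$, with $0/0=0$. The pattern is significant if $A(P)\ge\theta$ and $D(P)\ge\gamma$.*

**Definition 2.** *A summary is correct on $P$ if it accepts $P$ whenever $P$ is significant, and rejects $P$ whenever $A(P)<(1-\delta)\theta$ or $D(P)<(1-\delta)\gamma$.*

We distinguish three guarantees, each required for every fixed stream.

- **Per-pattern:** for each $P$, the summary is correct on $P$ with probability at least $1-\eta$. This is the type of guarantee studied in [1].
- **Per-node:** for each node $v$, with probability at least $1-\eta$ it is correct on all patterns containing $v$. The node is not known when the summary is built.
- **Global:** with probability at least $1-\eta$ it is correct on all patterns.

The scheme of [1] uses $k$ random orders of the graphs. It estimates $A(P)$ by the fraction of orders in which all nodes of $P$ have the same first graph.

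**Property 1.** *Let $m\ge3$ and $1\le k\le(1-\theta)(m-1)$. There are a stream and a node $v$ for which this scheme always assigns affinity 0 to some significant pattern containing $v$.*

*Proof.* Take nodes $v,u_1,\dots,u_{m-1}$, and let $G_i$ be the complete graph on all of them except $u_i$. Let $J$ be the set of indices which come first in some order, and put $P=\{v\}\cup\{u_i:i\in J\}$. In each order, the first graph of $v$ misses a node of $P$, so the estimate is 0. But $A(P)=1-|J|/(m-1)\ge\theta$ and $D(P)=1$. □

For $\theta\le1/2$, disjoint copies of this stream force that scheme to store $\Omega(Nm^2)$ list entries in order to give even the per-node guarantee.

## 3. PROBABILISTIC SUMMARIZATION

We first describe the summary as if the counts $d_u$ were known from an earlier pass. Section 3.2 removes that pass. Put
$$\lambda=\log\frac{m\log N}{\theta\gamma\delta\eta},\qquad \Lambda=\Delta\log\frac{2m}{\Delta}+\log\frac N{\theta\gamma\delta\eta},\qquad K=\Big\lceil\frac{C\Lambda}{\theta\gamma\delta^2}\Big\rceil,$$
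where $C$ is a large absolute constant. The letter $c$ denotes positive absolute constants independent of $C$. We will use
$$\lambda\le2\Lambda,\qquad e^\lambda\ge \frac m{\theta\eta},\qquad e^\Lambda\ge \frac N{\theta\eta},\qquad \log K=O(\lambda).$$
The last bound holds because $\Lambda\le2m+\log N+\lambda$. Let $\rho$ be the power of two in $(\lambda/(4\Lambda),\lambda/(2\Lambda)]$, and put
$$\varepsilon=\frac\delta{20},\qquad R=\min\Big\{m,\Big\lfloor\frac{2\Delta}\gamma\Big\rfloor+1\Big\},\qquad b=\Big\lceil2\log\frac{1024mK}{\theta\eta}\Big\rceil=O(\lambda).$$

**Samples.** Each graph is treated as $K$ copies. Each copy $z$ independently receives a uniform $b$-bit *fingerprint* $f_z$ and an independent *level* in $\{0,\dots,\lfloor\log n\rfloor\}$. The level is at least $j$ with probability $2^{-j}$. For $d_u\ge1$, put $j_u=\lfloor\log d_u\rfloor$ and $q_u=K2^{-j_u}$, so that
$$K\le q_ud_u<2K. \tag{1}$$
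Let $Z_u$ be the set of copies which contain $u$ and have level at least $j_u$. If $d_u=0$, then $Z_u$ is empty.

**Cells.** Label the nodes of each graph $1,2,\dots$ in order of their names. A *slot* is a triple $(f,a,a')$ with $f\in\{0,1\}^b$ and $1\le a<a'\le m$. One shared $K$-wise independent hash function *selects* each slot with probability $\rho$. A random polynomial of degree less than $K$ over the field with $2^{b+2\lceil\log m\rceil}$ elements provides such a function, and takes $O(K\lambda)$ bits.

Suppose that $u$ has label $a$ in copy $z$. The *cell* of $(u,z)$ holds $f_z$, the label $a$, and the labels $a'>a$ of those neighbors of $u$ for which $(f_z,a,a')$ is selected. These neighbors are encoded by their positions in the list of selected slots $(f_z,a,\cdot)$, which can be recomputed from the hash function.

If that list has $s$ entries and $y$ of them are neighbors, we write down $y$ and then the gaps between successive positions. A gap $x$ takes $2\lfloor\log x\rfloor+1$ bits in the Elias gamma code. Since $\log x\le\log(m/\Delta)+x\Delta/m$, the cell takes
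$$O\big(b+y\log(2m/\Delta)+s\Delta/m\big)\text{ bits}. \tag{2}$$

A collection of cells *fits* if it has at most $4K$ cells and at most $C'K\lambda$ bits, where $C'$ is a constant chosen after $C$. Node $u$ stores $d_u$ and, if they fit, the cells of $Z_u$ grouped by level. Otherwise $u$ is marked as *overflowed*.

**Queries.** Let $P$ have $r$ nodes.

1. Discard $P$ if $r>R$, or if some $u\in P$ is overflowed or has $d_u=0$.
2. Let the *anchor* $w$ be the node of $P$ with the largest count, with ties broken by name. Use only the cells of level at least $j_w$.
3. Let $\hat I$ count the fingerprints found at every node of $P$, and let $\hat U$ count those found at some node of $P$. Discard $P$ if $\hat I<\theta K/4$.
4. For each fingerprint counted by $\hat I$, the cells give the labels of the nodes of $P$ and the recorded edges between them. (If a node has several cells with this fingerprint, use any one.) Let $Y$ be the total number of these edges, and return
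$$\hat A=\frac{\hat I}{\hat U},\qquad \hat D=\frac{Y}{\rho\binom r2\hat I}.$$

The summary accepts $P$ if it is not discarded, $\hat A\ge(1-\delta/2)\theta$ and $\hat D\ge(1-\delta/2)\gamma$.

One tail bound serves for both the levels and the slots.

**Lemma 1.** *Let $X$ be a sum of $t$-wise independent variables in $[0,1]$, where $t=\infty$ is allowed. If $M>0$, $M\ge\mathbb EX$ and $0<\alpha\le1$, then*
$$\Pr[|X-\mathbb EX|\ge\alpha M]\le60\exp(-\min\{t,\alpha^2M/16\}).$$

*Proof.* For even $s\ge4$ and $s$-wise independent summands in $[0,1]$, Bellare and Rompel [3] prove
$$\Pr[|X-\mathbb EX|\ge a]\le8\big((s\,\mathbb EX+s^2)/a^2\big)^{s/2}.$$
The lemma is trivial if the minimum is below 4. Otherwise, let $s$ be the largest even integer not exceeding it. Since $s\le M$, the bound at $a=\alpha M$ is at most $8\cdot8^{-s/2}\le8e^{-s}$. Finally, $8e^2<60$. □

For each node $w$ with $d_w\ge1$, define
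$$\mathcal F_w=\{P\ni w:\ |P|\le R,\ I(P)\ge\theta d_w/32\}.$$
This family includes $\{w\}$. Put $\sigma_1=1$, and $\sigma_r=\min\{1,\Delta/(r-1)\}$ for $r\ge2$. A pattern of size $r$ has $h(P,G_i)\le\sigma_r$. Also, $\sigma_r\ge\gamma/2$ for $r\le R$.

**Lemma 2.** *For $1\le r\le R$, at most $(32/\theta)(em/r)^r$ members of $\mathcal F_w$ have size at most $r$. Moreover,*
$$r\ln(em/r)\le2\Lambda/\sigma_r\le4\Lambda/\gamma.$$

*Proof.* Each of the $d_w$ graphs containing $w$ has at most $(em/r)^r$ node subsets of size at most $r$. Each member of $\mathcal F_w$ lies in at least $\theta d_w/32$ of these graphs. This gives the count.

The function $x\ln(em/x)$ increases on $(0,m]$ and is at most $\Lambda$ at $x=\Delta$. This settles the case $r\le\Delta$. For $r>\Delta$, we have $r\ln(em/r)\le r\Lambda/\Delta\le2(r-1)\Lambda/\Delta\le2\Lambda/\sigma_r$. □

Let $I_w(P),U_w(P),W_w(P)$ be the quantities $I,U,W$ computed on the copies of level at least $j_w$. Their means are $q_wI(P)$, $q_wU(P)$ and $q_wW(P)$. Write $D^+(P)=\max\{D(P),\gamma\}$. We omit the argument $P$ when it is clear.

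**Lemma 3.** *With probability at least $1-\eta/4$ over the levels, the following hold for every $w$ with $d_w\ge1$.*

*(a) Every $P\in\mathcal F_w$ satisfies $|I_w-q_wI|\le\varepsilon q_wI$ and $|U_w-q_wU|\le\varepsilon q_wU$. If $|P|\ge2$, it also satisfies $|W_w-q_wW|\le\varepsilon q_wID^+$.*

*(b) Every $P\ni w$ with $|P|\le R$ and $P\notin\mathcal F_w$ satisfies $I_w(P)<\theta K/8$.*

*Proof.* (a) Let $|P|=r$. By (1),
$$q_wU\ge q_wI\ge\theta K/32\ge\theta\gamma K/(64\sigma_r).$$
Apply Lemma 1 with $\alpha=\varepsilon$ to $I_w$ and $U_w$, taking $M$ equal to the mean. Apply it also to $W_w/\sigma_r$, taking $M=q_wID^+/\sigma_r\ge\theta\gamma K/(32\sigma_r)$. Each failure probability is at most $60e^{-cC\Lambda/\sigma_r}$. By Lemma 2, the total over all $w$, $r$ and $P$ is $O(N^2/\theta)e^{-(cC-2)\Lambda}$. This is at most $\eta/8$ for large $C$.

(b) Starting from $\{w\}$, add the nodes of $P$ one at a time, and let $P'$ be the first set outside $\mathcal F_w$. Since $I_w(P)\le I_w(P')$, it suffices to treat such sets $P'$. Each is a member of $\mathcal F_w$ with one node added. By Lemma 2, there are at most $(32N^2/\theta)e^{4\Lambda/\gamma}$ pairs $(w,P')$.

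By (1), the mean of $I_w(P')$ is below $\theta K/16$. Lemma 1 with $M=\theta K/16$ and $\alpha=1$ bounds each failure probability by $60e^{-cC\Lambda/\gamma}$. The total is again at most $\eta/8$. □

Part (a), applied to singletons, gives $|Z_u|\le4K$ for every $u$.

Now fix a node $v$ with $d_v\ge1$. The fingerprints may be too short to distinguish all sampled copies. They only need to distinguish the copies held by the frequent companions of $v$, namely the nodes in
$$H=\{u:\ I(\{u,v\})\ge\theta d_v/32\}.$$
We have $v\in H$. Also $|H|\le32m/\theta$, because $\sum_uI(\{u,v\})\le md_v$.

**Lemma 4.** *Fix levels satisfying Lemma 3. With probability at least $1-\eta/4$ over the fingerprints:*

*(a) the copies in $\bigcup_{u\in H}Z_u$ have distinct fingerprints;*

*(b) every pattern $P\ni v$ with $P\not\subseteq H$ is discarded, whichever slots are selected.*

*Proof.* The union in (a) has at most $128mK/\theta$ copies. By the choice of $b$, a collision has probability at most $\eta/8$.

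For (b), let $u\notin H$. Lemma 3(b), with $w=v$, gives $|Z_u\cap Z_v|\le I_v(\{u,v\})<\theta K/8$. Condition on the fingerprints of $Z_v$. Each copy in $Z_u\setminus Z_v$ independently matches one of them with probability at most $4K/2^b$. The probability of at least $s=\lceil\theta K/8\rceil$ matches is at most $(16K^2/2^b)^s\le e^{-s}$. Summed over $u$, this is at most $\eta/8$.

Outside this event, $Z_u$ and $Z_v$ share fewer than $\theta K/4$ fingerprints for every $u\notin H$. A pattern containing both nodes is therefore discarded in step 1 or step 3. □

### 3.1 Estimating Edge Density

We next show that the few recorded edges suffice for patterns of every size. For a pattern $P$ with anchor $w$, consider the copies of level at least $j_w$ which contain all of $P$. Let $Y^*(P)$ count the edges inside $P$, over all these copies, whose slots are selected.

**Lemma 5.** *Fix levels and fingerprints satisfying Lemmas 3 and 4. With probability at least $1-\eta/4$ over the hash function:*

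*(a) no node of $H$ is overflowed;*

*(b) every pattern $P\ni v$ of size $r$, with anchor $w$ and $P\in\mathcal F_w$, satisfies*
$$\Big|\frac{Y^*(P)}{\rho\binom r2}-W_w(P)\Big|\le2\varepsilon q_wI(P)D^+(P).$$

*Proof.* By Lemma 4(a), each sum below involves distinct slots. Its terms are therefore $K$-wise independent.

(a) Let $u\in H$. The totals of $s$ and $y$ in (2), over the cells of $Z_u$, have means at most $4K\rho m$ and $4K\rho\Delta$. Both bounds are at least $C\lambda$, and so is $K$. By Lemma 1, the totals are at most twice these bounds, except with probability $120e^{-C\lambda/16}$. Summed over $H$, this is at most $\eta/8$. The cells then take
$$O\big(Kb+K\rho\Delta\log(2m/\Delta)\big)=O(K\lambda)$$
bits, since $\rho\Lambda\le\lambda/2$. They fit when $C'$ is large enough.

(b) The mean of $Y^*(P)$ is $\rho\binom r2W_w$. By Lemma 3(a), this is at most
$$M:=2\rho\binom r2q_wID^+,\qquad\text{and}\qquad M\ge\binom r2\frac{\rho\theta\gamma K}{16}\ge\binom r2\frac{C\lambda}{64\delta^2}.$$
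Put $\psi_r=\min\{\Lambda/\gamma,r\lambda\}$, which is at least $\lambda/2$. Since $K\ge C\Lambda/\gamma$, Lemma 1 with $\alpha=\varepsilon$ bounds the failure probability by $60e^{-cC\psi_r}$.

Every pattern in (b) belongs to $\mathcal F_v$, because $d_w\ge d_v$. By Lemma 2 and $\ln(em)\le\lambda$, at most $(32/\theta)e^{4\psi_r}$ of them have size $r$. The total failure probability is $O(m/\theta)e^{-(cC-4)\lambda/2}\le\eta/8$. □

We can now combine the results on affinity and density.

**Theorem 1.** *For all parameters allowed in Section 2, the summary can be built in one pass with*
$$O\Big(N\Big(\frac{\Lambda\lambda}{\theta\gamma\delta^2}+\log n\Big)\Big)$$
*bits in the worst case, apart from the graph currently being read. For each node $v$, with probability at least $1-\eta$, every pattern $P\ni v$ satisfies one of the following:*

*(i) $P$ is discarded, and $A(P)<\theta/2$ or $D(P)<\gamma/2$;*

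*(ii) $P$ receives estimates with $|\hat A-A|\le\frac\delta4A$ and $|\hat D-D|\le\frac\delta4\max\{D,\gamma\}$.*

*In particular, the summary has the per-node guarantee. The same conclusions hold for all patterns at once if $\lambda$ is replaced by $\log(N/(\theta\gamma\delta\eta))$ in the space bound.*

*Proof.* The one-pass construction and its size are given in Section 3.2. If $d_v=0$, then (i) always holds. Otherwise, assume the events of Lemmas 3–5, and let $P\ni v$ have size $r$.

If $r>R$, then $P$ is discarded. Either $r>m$ and $A=0$, or $D\le\Delta/(r-1)<\gamma/2$. If $P\not\subseteq H$, then $P$ is discarded by Lemma 4(b), and $A<\theta/32$. Both cases satisfy (i).

Now let $r\le R$ and $P\subseteq H$, and let $w$ be the anchor. No node of $P$ is overflowed, the relevant fingerprints are distinct, and $j_w\ge j_u$ for all $u\in P$. Hence
$$\hat I=I_w,\qquad\hat U=U_w,\qquad Y=Y^*.$$
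If $A\ge\theta/2$, then $I\ge\theta d_w/2$. Lemma 3(a) gives $\hat I\ge(1-\varepsilon)\theta K/2>\theta K/4$, so $P$ is not discarded. Thus every discarded pattern satisfies (i).

If $P$ is not discarded, Lemma 3(b) gives $P\in\mathcal F_w$. By Lemma 3(a), $|\hat A/A-1|\le2\varepsilon/(1-\varepsilon)\le\delta/4$. Using $W=DI$ and Lemma 5(b), we also have
$$\Big|\frac Y{\rho\binom r2}-D\hat I\Big|\le\Big|\frac Y{\rho\binom r2}-W_w\Big|+|W_w-q_wW|+D\,|q_wI-I_w|\le4\varepsilon q_wID^+.$$
Dividing by $\hat I\ge(1-\varepsilon)q_wI$ proves (ii).

Under (i) or (ii), the acceptance rule is correct in the sense of Definition 2. For the global statement, replace $\eta$ by $\eta/N$ and take a union bound over $v$. This at most doubles $\Lambda$. □

If discarded patterns are assigned the estimates 0, then (i) and (ii) also exclude every $\delta$-false positive and $\delta$-false negative in the sense of [1].

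### 3.2 Construction in a Single Pass

Each node $u$ keeps its running count and a threshold $\tau_u$, initially 0. It holds the cells of all copies seen so far which contain $u$ and have level at least $\tau_u$. Whenever these cells cease to fit, it raises $\tau_u$ and deletes the lower levels until they fit again.

The length of a cell never changes, and a subset of a fitting collection fits. Hence the final $\tau_u$ is the least threshold at which the cells of the whole stream fit. It follows that the cells of $Z_u$ fit exactly when $\tau_u\le j_u$, and in that case they have all been kept. We therefore obtain the same summary as with two passes.

The cells of one node take $O(K\lambda)$ bits. The count, the threshold and the boundaries between levels take a further $O(K+\log n)$ bits. The hash function is stored once. This proves the space bound in Theorem 1.

## 4. LOWER BOUND RESULTS

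We now consider arbitrary randomized summaries, which may be computed offline and may use public randomness. We hide random matchings in the stream, and show that correct answers reveal much information about them. Auxiliary notation in this section is independent of Section 3.

Fix $\kappa>0$, and assume
$$\theta,\gamma,\delta\le c_0(\kappa),\qquad m\ge(\gamma\delta)^{-\kappa},\qquad N\ge m/\theta,\qquad 2\le\Delta\le m. \tag{3}$$
Here $c_0(\kappa)>0$ is sufficiently small, which also makes $m$ large. Implied constants may depend on $\kappa$, and we make no attempt to optimize them.

### 4.1 The Hard Streams

Define the constants
$$t=\lceil4/\kappa\rceil,\quad Q=\binom{2t+3}2,\quad\zeta=\frac1{20000},\quad c_1=\frac{\zeta^2}{32},\quad C_1=\frac{512}{\zeta^2},\quad M_0=\Big\lceil\Big(\frac{e^2C_1}{c_1}\Big)^2\Big\rceil.$$
Put
$$M=\max\Big\{M_0,\Big\lfloor\min\Big\{\frac m{16\Delta},\gamma^{-1/2}\Big\}\Big\rfloor\Big\},\qquad\ell=\lfloor\log(m/8)\rfloor.$$
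Then $M\le\min\{m/16,\gamma^{-1/2}\}$ and $\log M=\Omega(\log(2\min\{m/\Delta,1/\gamma\}))$.

Let $B$ be the largest power of two with $B^t/M\le(\zeta/(8\delta))^2$. Set
$$L=B^t,\qquad\nu=\frac LM,\qquad B'=\big\lfloor(2^{t+2}QM\gamma)^{-1/t}\big\rfloor,\qquad I_0=\Big\lfloor\frac{\nu\ell}{Q\gamma}\Big\rfloor.$$
By (3), we have $1\le B,B'\le\sqrt m$ and $\nu\ge1$, and
$$\nu=\Theta(\delta^{-2}),\qquad (B')^t=\Theta\Big(\frac1{M\gamma}\Big),\qquad 2^{t+1}(B')^tL\ell\le\frac{\nu\ell}{2Q\gamma}\le I_0. \tag{4}$$
Let $\mathsf H_B$ be a $B\times B$ Hadamard matrix, and let $\mathsf H=\mathsf H_B^{\otimes t}$. Thus $\mathsf H$ has entries $\pm1$ and orthogonal rows, indexed by $[B]^t$.

**Nodes of a block.** The stream is made of blocks. A block uses a set $X$ of *payload* nodes and a set $S$ of *selector* nodes.

The set $X$ has $\mu=\lfloor m/(8M)\rfloor$ left parts and $\mu$ right parts, each of size $M$. Link the parts by a fixed regular bipartite graph of degree $\Delta'=\min\{\Delta-1,\mu\}$. If $M=M_0$, then $\mu=\Omega(m)$, and otherwise $\mu\ge2\Delta$. In both cases $\Delta'=\Omega(\Delta)$. A *candidate pair* consists of two nodes in linked parts. There are $\mu\Delta'M^2=\Omega(m\Delta M)$ candidate pairs.

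The set $S$ has three disjoint kinds of nodes:

- a *group selector* for each element of $[t]\times[B']$;
- a *Hadamard selector* for each element of $[t]\times[B]$;
- a *sign selector* for each $s\in\{\pm1\}^\ell$.

Both $X$ and $S$ have at most $m/4$ nodes. So that no graph has isolated nodes, we give each node a private twin, which accompanies it in every graph and is joined to it by an edge.

**Graphs of a block.** For each link and each index $(g,y,i,\pm)$, with $g\in[B']^t$, $y\in[B]^t$ and $i\in[\ell]$, draw an independent uniform perfect matching between the two linked parts.

For each $(g,y,i)$, each $\sigma\in\{\pm1\}^t$ and each $\tau\in\{\pm1\}$, create a *data graph*. It contains:

- all of $X$, with the matchings of index $(g,y,i,\tau\prod_j\sigma_j)$;
- the group selectors $(j,g_j)$ for $j\in[t]$;
- the Hadamard selectors $(j,a)$ with $\mathsf H_B(a,y_j)=\sigma_j$;
- the sign selectors $s$ with $s_i=\tau$.

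Add $I_0-L\ell$ *background graphs*, which contain all of $X\cup S$ and have only twin edges. Every graph has at most $m$ nodes and degree at most $\Delta$. By (4), the block has at most $2I_0$ graphs.

**Arrangement of blocks.** Let $q=\lfloor1/(4\theta)\rfloor$. A *grid* has disjoint sets $X_1,\dots,X_q,S_1,\dots,S_q$, and one independently drawn block for each pair $(X_i,S_j)$. It uses at most $qm$ nodes. The stream consists of $\lfloor N/(qm)\rfloor$ disjoint grids. It has $\Omega(N/(\theta m))$ blocks, and its length is at most $N/(\theta\gamma\delta^2)$.

### 4.2 Recovering the Matchings

A *task* consists of a block, a group $g\in[B']^t$ and a candidate pair. For $a\in[B]^t$ and $s\in\{\pm1\}^\ell$, its query $P(a,s)$ consists of the pair, the group selectors $(j,g_j)$, the Hadamard selectors $(j,a_j)$ and the sign selector $s$. This pattern has $2t+3$ nodes.

For each $(y,i)$, exactly one data graph contains $P(a,s)$. It is the one in group $g$ with $\sigma_j=\mathsf H_B(a_j,y_j)$ and $\tau=s_i$. With the background graphs, this gives $I(P(a,s))=I_0$. The pattern meets only $2q-1$ blocks, so
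$$A(P(a,s))\ge1/(4q)\ge\theta.$$

Let $x^\pm(y,i)$ indicate that the pair belongs to the matching of index $(g,y,i,\pm)$. These are independent Bernoulli variables with mean $1/M$. Put
$$x=x^+-x^-,\qquad\beta=\tfrac12\sum_{y,i}\big(x^+(y,i)+x^-(y,i)\big),\qquad\xi_a(i)=\sum_y\mathsf H(a,y)\,x(y,i).$$
The candidate pair is the only possible edge in the query. Therefore
$$D(P(a,s))=\frac1{QI_0}\sum_{y,i}x^{\,s_i\mathsf H(a,y)}(y,i)=\frac{\beta+\frac12\langle s,\xi_a\rangle}{QI_0}. \tag{5}$$

A *guess* for the task is a statement $x^+(y,i)=1$ or $x^-(y,i)=1$.

**Lemma 6.** *There is a decoder which turns any answers to the queries of a task into at most $C_1\nu\ell$ distinct guesses. If all these answers are correct with probability at least $9/10$, then with probability at least $4/5$ at least $2c_1\nu\ell$ of the guesses are true.*

*Proof.* **Step 1: what the answers reveal.** The variable $\beta$ has mean $\nu\ell$ and variance at most $\nu\ell/2$. With probability $1-O(1/\ell)$,
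$$|\beta-\nu\ell|\le\zeta\ell\sqrt\nu/4. \tag{6}$$
If (6) holds and the answers are correct, then
$$P(a,s)\text{ is accepted if }\langle s,\xi_a\rangle\ge\zeta\ell\sqrt\nu,\text{ and rejected if }\langle s,\xi_a\rangle\le-\zeta\ell\sqrt\nu. \tag{7}$$
In the first case, the numerator of (5) is at least $\nu\ell\ge\gamma QI_0$. In the second, it is at most
$$\nu\ell-\zeta\ell\sqrt\nu/4\le(1-\delta)\nu\ell-1<(1-\delta)\gamma QI_0.$$
Here we used $\delta\sqrt\nu\le\zeta/8$, $\zeta\ell\sqrt\nu/8\ge1$ and $Q\gamma\le1$.

**Step 2: typical rows.** For fixed $a$, the $\ell$ coordinates of $\xi_a$ are independent. Each is a sum of independent symmetric variables in $\{0,\pm1\}$. Its second moment lies in $[\nu,2\nu]$, and its fourth moment is at most $12\nu^2+2\nu\le14\nu^2$. Hölder's inequality gives $\mathbb E|\xi_a(i)|\ge\sqrt{\nu/14}$. Call $a$ *typical* if
$$\|\xi_a\|_1\ge\ell\sqrt\nu/5\qquad\text{and}\qquad\|\xi_a\|_2^2\le4\nu\ell.$$
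By Chebyshev's inequality, each $a$ is typical with probability $1-O(1/\ell)$.

**Step 3: a correlated vector.** Put $\alpha=\lfloor\ell/1600\rfloor/\ell$, which is at least $1/2000$ for large $m$. For each $a$, the decoder chooses $z_a\in\{\pm1\}^\ell$ such that $P(a,s)$ is accepted for every $s$ within Hamming distance $\alpha\ell$ of $z_a$. If there is no such vector, it sets $z_a=0$.

Assume (7), and let $a$ be typical. A sign vector of $\xi_a$ is an admissible choice. Indeed, changing at most $\alpha\ell$ of its signs leaves an inner product of at least
$$\|\xi_a\|_1-2\sqrt{\alpha\ell}\,\|\xi_a\|_2\ge\ell\sqrt\nu/10.$$
Now take the chosen $z_a$. Form $s$ by flipping the coordinates with the $\alpha\ell$ largest positive values of $z_a(i)\xi_a(i)$, or all positive ones if there are fewer. The positive values sum to $(\|\xi_a\|_1+\langle z_a,\xi_a\rangle)/2$. Since $P(a,s)$ is accepted,
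$$-\zeta\ell\sqrt\nu<\langle s,\xi_a\rangle\le(1-\alpha)\langle z_a,\xi_a\rangle-\alpha\|\xi_a\|_1.$$
As $\alpha\|\xi_a\|_1\ge2\zeta\ell\sqrt\nu$, we get $\langle z_a,\xi_a\rangle\ge\zeta\ell\sqrt\nu$.

For atypical $a$, we use $\langle z_a,\xi_a\rangle\ge-\|\xi_a\|_1$. Since $\mathbb E\|\xi_a\|_1^2\le2\nu\ell^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{a\text{ atypical}}\big(\zeta\ell\sqrt\nu+\|\xi_a\|_1\big)=O(L\sqrt{\ell\nu}).$$
By Markov's inequality, this sum exceeds $\zeta L\ell\sqrt\nu/2$ with probability $O(\ell^{-1/2})$. Hence, with probability at least $9/10-O(\ell^{-1/2})\ge4/5$, we have both (6) and
$$\sum_a\langle z_a,\xi_a\rangle\ge\zeta L\ell\sqrt\nu/2. \tag{8}$$

**Step 4: the guesses.** The decoder computes $\omega(y,i)=\sum_a\mathsf H(a,y)z_a(i)$. By orthogonality, $\|\omega\|_2^2\le L^2\ell$. Let
$$\mathcal L=\{(y,i):\ |\omega(y,i)|\ge\zeta L/(16\sqrt\nu)\}.$$
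Then $|\mathcal L|\le256\nu\ell/\zeta^2$. The decoder makes both guesses at each position of $\mathcal L$, which is at most $C_1\nu\ell$ guesses.

Assume (6) and (8). The left side of (8) equals $\langle\omega,x\rangle$. The support of $x$ has size at most $2\beta\le4\nu\ell$, so positions outside $\mathcal L$ contribute at most $\zeta L\ell\sqrt\nu/4$. Applying Cauchy–Schwarz to the other positions gives
$$\zeta L\ell\sqrt\nu/4\le L\sqrt\ell\cdot|\mathcal L\cap\operatorname{supp}x|^{1/2}.$$
Thus $|\mathcal L\cap\operatorname{supp}x|\ge\zeta^2\nu\ell/16=2c_1\nu\ell$. Each of these positions yields a true guess. □

**Theorem 2.** *Assume (3) and $n\ge N/(\theta\gamma\delta^2)$. Every summary with the per-node guarantee for $\eta=1/10$ has worst-case size*
$$\Omega\Big(\frac{N\Delta\log m}{\theta\gamma\delta^2}\cdot\log\Big(2\min\Big\{\frac m\Delta,\frac1\gamma\Big\}\Big)\Big)\text{ bits}.$$
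*For the per-pattern guarantee, the same bound holds without the factor $\log m$.*

*Proof.* Let $T$ be $\nu\ell$ times the number of tasks. By (4),
$$T=\Omega\Big(\frac{\log m}{\delta^2}\cdot\frac N{\theta m}\cdot\frac1{M\gamma}\cdot m\Delta M\Big)=\Omega\Big(\frac{N\Delta\log m}{\theta\gamma\delta^2}\Big).$$
All queries of a task share a node, so Lemma 6 applies to each task. By Markov's inequality, at least half of the tasks succeed with probability at least $3/5$. The combined list then has at most $C_1T$ distinct guesses, of which at least $c_1T$ are true. Fix the randomness of the summary and of its query procedure so that this still has probability at least $3/5$ over the matchings.

A uniform perfect matching between two sets of size $M$ contains $j$ specified edges with probability at most $(e/M)^j$. This is because the probability is either 0 or $(M-j)!/M!\le(M!)^{-j/M}$. The matchings are independent, so any $j$ distinct guesses are all true with probability at most $(e/M)^j$. With $j=\lceil c_1T\rceil$, a fixed list of at most $C_1T$ guesses contains $j$ true ones with probability at most
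$$\Big(\frac{eC_1T}j\Big)^j\Big(\frac eM\Big)^j\le\Big(\frac{e^2C_1}{c_1M}\Big)^j\le M^{-c_1T/2}.$$
A summary of at most $p$ bits produces fewer than $2^{p+1}$ lists. Hence $2^{p+1}M^{-c_1T/2}\ge3/5$, and $p=\Omega(T\log M)$.

For the per-pattern statement, note that a task has $L2^\ell\le m^{t+1}$ queries. A majority vote over $O(\log m)$ independent summaries is correct on all of them with probability at least $9/10$. This is all that the argument above requires. □

**Corollary 1.** *Assume (3), and suppose also that*
$$m\ge\theta^{-\kappa},\qquad m/\Delta\le\gamma^{-1/\kappa},\qquad\log N=O(\Delta\log(2m/\Delta)),\qquad \frac N{\theta\gamma\delta^2}\le n\le N^{O(1)}.$$
*Then the optimal size for the per-node guarantee with $\eta=1/10$, both in one pass and offline, is*
$$\Theta\Big(\frac{N\Delta\log(2m/\Delta)\log m}{\theta\gamma\delta^2}\Big)\text{ bits}.$$
*For $\Delta=m$ this is $\Theta(Nm\log m/(\theta\gamma\delta^2))$. If also $N\le m^{O(1)}$, the same bounds hold for the global guarantee.*

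*Proof.* The hypotheses give $\lambda=O(\log m)$, $\Lambda=O(\Delta\log(2m/\Delta))$ and $\log n=O(\Lambda)$. They also give $\min\{m/\Delta,1/\gamma\}\ge(m/\Delta)^{\min\{1,\kappa\}}$. Now apply Theorems 1 and 2. When $N\le m^{O(1)}$, the global form of Theorem 1 costs only a constant factor more. □

## 5. CONCLUSIONS

Keeping many sampled graphs per node, but few edges per sample, makes all patterns accurate at once. For unrestricted degrees, this saves a factor $m/\gamma$, up to logarithms, over the simultaneous guarantee that follows from [1]. The space is optimal up to logarithmic factors under the hypotheses of Theorem 2, and up to a constant factor in the range of Corollary 1. We have not determined the exact logarithmic factors outside that range. Our lower bound also does not cover thresholds above $c_0(\kappa)$, or graphs smaller than every fixed power of $1/(\gamma\delta)$.
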